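# The W-Type Distribution Needs a Common Ancestor of About n/log n Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that exactly one of $n$ detectors clicks, each with probability $1/n$. For $n=3$ this is the W-type distribution, and the inflation technique shows that all three detectors must have a common ancestor. We ask how many detectors must have a common ancestor when $n$ is large. The Steudel–Ay inequality, the covariance test and reasoning about supports certify no more than three.

We show that the answer is $n/(\log n)^{1+o(1)}$. Some latent variable must reach at least $1+(n-1)/\log_2 n$ detectors, and this remains true in networks of quantum sources. Conversely, the distribution can be generated exactly by classical variables that each reach $O(n\log\log n/\log n)$ detectors, a vanishing fraction of the total. If a fixed rate of coincident clicks is tolerated, the classical answer has order exactly $n/\log n$. In contrast, sources with five children pass the tests of all non-broadcasting inflations, for every $n$.

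## I. INTRODUCTION

Reichenbach's principle says that two dependent variables have a common ancestor. Steudel and Ay [2] extended it to many variables, showing in particular that $n$ perfectly correlated bits must all descend from one node. Here we consider the opposite kind of agreement, in which exactly one of $n$ bits equals $1$ and its position is uniformly random. These are the statistics of a single particle spread over $n$ detectors, and also of a fair leader election. Every bit is determined by the others, so one might again expect that a cause common to all of them, or at least to a fixed fraction, is needed.

The case $n=3$ is the W-type distribution of Wolfe, Spekkens and Fritz [1], who used their **inflation technique** to show that pairwise common causes cannot explain it. Quantum inflation later excluded pairwise quantum sources as well [3], and noisy versions of the distribution have recently been used to separate the classical and quantum Triangle scenarios [4]. Inflation is complete for every fixed classical network [5], but this does not tell us how the answer grows with $n$.

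For general $n$, the closest work that we know of is by Hoyrup [6], who prescribes only the support of the distribution and shows that every two parties must share a source with some third party. Work on sampling Hamming slices [7] restricts a different quantity, namely the number of inputs that each output reads. We know of no earlier lower bound for our problem that grows with $n$, and of no earlier construction in which every source reaches $o(n)$ parties.

We give both, and they match up to a factor of order $\log\log n$. The lower bound holds for classical and quantum sources. We also show that non-broadcasting inflations, which supply the constraints valid in every general probabilistic theory, cannot raise the lower bound above five.

Our arguments draw on three existing ideas. The lower bound uses the relative entropy form of Shearer's lemma, as in Ref. [8], and is related to the classical and quantum Finner inequalities [9, 10]. When every click is a conjunction of fair bits, it reduces to the known fact that a partition into small subcubes has a frequently used variable, discussed in Ref. [11]. The upper bound builds on the coalescing walks with which Benjamini, Schramm and Wilson [12] evaluate a Boolean function while rarely reading any given bit. Their algorithm needs a random starting point, which in our setting would be a cause common to everyone, and our main step is to remove it. The non-broadcasting model is Shearer's measure from the Lovász local lemma [13, 14], for which we prove a positivity criterion suited to inflation DAGs.

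## II. CAUSAL MODELS AND COMMON ANCESTORS

The observed variables, or **parties**, are bits $A_1,\dots,A_n$. Party $i$ **clicks** if $A_i=1$. The **W-type distribution** is

$$W_n=\frac{[10\cdots0]+[01\cdots0]+\dots+[0\cdots01]}{n}.\tag{1}$$

Let $G_{n,k}$ be the DAG with one latent root node, or **source**, for every $k$-element set $S$ of parties. The children of this source are the members of $S$, and there are no other edges. We write $\log$ for the base-two logarithm, and we consider three kinds of model.

In a **classical model** the sources are independent random variables, and each party responds, possibly at random, to the values of its parents. The sources may be taken to be finite-valued [15]. Let $k_{\rm C}(n)$ be the least $k$ for which $W_n$ has a classical model on $G_{n,k}$.

This definition accounts for all DAGs. In any classical causal model, each node is a function of its parents and of a private noise variable, so each party is a function of the noise variables of its ancestors. If no node is an ancestor of more than $k$ parties, each noise variable can be placed in a source of $G_{n,k}$. Hence $k_{\rm C}(n)$ is the largest $c$ such that every DAG compatible with $W_n$ contains a common ancestor of $c$ parties.

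In a **quantum model** the source $S$ is a state on $\bigotimes_{i\in S}\mathcal H_{S,i}$, with arbitrary finite dimensions. The global state is the product of the sources, and party $i$ measures $\{E_i,1-E_i\}$ on $\bigotimes_{S\ni i}\mathcal H_{S,i}$. The least sufficient $k$ is denoted $k_{\rm Q}(n)$.

An **inflation** of $G_{n,k}$ is a finite DAG made of copies of parties and sources, in which every copy of party $i$ has as its parents exactly one copy of each $S\ni i$. We call $i$ the **type** of that copy. The inflation is **non-broadcasting** if no latent node has two children of the same type. A set of observed nodes is **injectable** if its ancestral subgraph contains at most one copy of each original node [1].

A **non-broadcasting model** for a distribution $P$ assigns a distribution to the observed nodes of every non-broadcasting inflation, such that:

1. Every injectable set has the corresponding marginal of $P$.
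2. Sets with disjoint ancestries are independent.
3. Sets related by an isomorphism of ancestral subgraphs that changes only copy indices have the same marginal, whether they lie in the same inflation or in different ones.

These are the no-signalling and independence requirements [16, 17]. They include all observable $d$-separation constraints: if $\boldsymbol Z$ separates $\boldsymbol X$ from $\boldsymbol Y$ in such a two-layer DAG, then $\boldsymbol X\cup\boldsymbol Y\cup\boldsymbol Z$ splits into two sets with disjoint ancestries, one containing $\boldsymbol X$ and the other $\boldsymbol Y$. Let $k_{\rm NB}(n)$ be the least $k$ for which $W_n$ has such a model.

Classical models are diagonal quantum models, and the devices of a quantum model can be wired into any non-broadcasting inflation. Thus $k_{\rm NB}\le k_{\rm Q}\le k_{\rm C}$. Sections III to VI establish the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge3$,*

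$$1+\frac{n-1}{\log n}\;\le\;k_{\rm Q}(n)\;\le\;k_{\rm C}(n)\;\le\;C\,\frac{n\log\log n}{\log n},\tag{2}$$

*whereas*

$$3\le k_{\rm NB}(n)\le5.\tag{3}$$

**Example 1: Four parties need no global common cause.**

Take three independent fair bits $x,y,z$. Let the four parties click, respectively, when

$$(x,y)=(0,1),\qquad(y,z)=(0,1),\qquad(z,x)=(0,1),\qquad x=y=z.$$

This is the familiar partition of the cube into three edges and an antipodal pair. Each event has probability $1/4$, and each bit is read by three parties. Together with Eq. (2), this gives $k_{\rm Q}(4)=k_{\rm C}(4)=3$.

The usual tests do not detect the growth in Eq. (2).

1. The Steudel–Ay inequality $\sum_iH(A_i)\le kH(A_1\cdots A_n)$ is satisfied by $W_n$ with $k=2$.
2. The covariance matrix of $W_n$ is $n^{-2}\sum_{i<j}(e_i-e_j)(e_i-e_j)^{\mathsf T}$, so the covariance test [18] is also passed with $k=2$.
3. The support of $W_n$ can be generated with $k=3$ (cf. Ref. [6]). Let $n-1$ parties play a round-robin tournament of coin tosses, each clicking if it wins all its games. The last party sees every toss and clicks if nobody else does.

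## III. A POLYNOMIAL INEQUALITY FOR COMMON ANCESTORS

Two parties can avoid clicking together only by using the sources that they share. We will see that this costs each pair two bits of information, while a click of probability $1/n$ carries only $\log n$ bits. The same information must therefore serve many pairs.

We measure information by the relative entropy $D$. The following standard lemma is stated for quantum states, so that we can reuse it in Section V.

**Lemma 2.** *Let $\rho=\rho_1\otimes\dots\otimes\rho_m$ and $\sigma$ be states with $\sigma\le\rho/p$. If each element of $\{1,\dots,m\}$ lies in at most $c$ of the sets $T_1,T_2,\dots$, then*

$$\sum_jD(\sigma_{T_j}\|\rho_{T_j})\le c\log(1/p).$$

*Proof.* The function $\phi(T)=D(\sigma_T\|\rho_T)$ equals $-H(\sigma_T)$ plus a term additive in $T$. It is therefore supermodular by strong subadditivity [19], and it is increasing by data processing. Put $\Delta_s=\phi(\{1,\dots,s\})-\phi(\{1,\dots,s-1\})\ge0$. Adding the elements of $T$ in increasing order gives $\phi(T)\le\sum_{s\in T}\Delta_s$. Hence $\sum_j\phi(T_j)\le cD(\sigma\|\rho)$. Finally, $D(\sigma\|\rho)\le\log(1/p)$ by operator monotonicity of the logarithm. □

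Write $p_i=P(A_i=1)$ and $p_{ij}=P(A_i=A_j=1)$. The **normalized coincidence rate** of a pair is $g_{ij}=p_{ij}/(p_ip_j)$.

**Proposition 3.** *Every classical model on $G_{n,k}$ with all $p_i>0$ satisfies*

$$\prod_ip_i^{\,k-1}\le\prod_{i<j}\left(\frac{1+\sqrt{g_{ij}}}{2}\right)^2.\tag{4}$$

*Proof.* Let $\mu$ be the product distribution of the sources, and let $\nu_i\le\mu/p_i$ be their distribution given $A_i=1$. Let $T_{ij}$ be the set of sources containing both $i$ and $j$. Restrict $\nu_i$ and $\mu$ to $T_{ij}$. Denote the density of the first with respect to the second by $F_{ij}$, and their relative entropy by $D_{ij}$.

For fixed $i$, a source lies in at most $k-1$ of the sets $T_{ij}$. Lemma 2 thus gives

$$\sum_{j\ne i}D_{ij}\le(k-1)\log(1/p_i).\tag{5}$$

Expectations below are with respect to $\mu$. Given the sources in $T_{ij}$, parties $i$ and $j$ are independent and click with probabilities $p_iF_{ij}$ and $p_jF_{ji}$. Hence $\mathbb E[F_{ij}F_{ji}]=g_{ij}$. Setting $\alpha=\mathbb E\sqrt{F_{ij}}$ and $\beta=\mathbb E\sqrt{F_{ji}}$, we have

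$$4\alpha\beta\le(\alpha+\beta)^2\le\mathbb E\Big[\big(\sqrt{F_{ij}}+\sqrt{F_{ji}}\big)^2\Big]\le2+2\sqrt{g_{ij}}.$$

Jensen's inequality gives $D_{ij}\ge-2\log\alpha$ and $D_{ji}\ge-2\log\beta$. Therefore

$$D_{ij}+D_{ji}\ge2\log\frac{2}{1+\sqrt{g_{ij}}}.$$

Summing over pairs and using Eq. (5) proves the claim. □

Since $(1+\sqrt g)^2\le2(1+g)$, we obtain in particular the polynomial infeasibility criterion

$$2^{\binom n2}\prod_ip_i^{\,n+k-2}\le\prod_{i<j}(p_ip_j+p_{ij}).\tag{6}$$

Now suppose that every $p_i=1/n$, and let $\bar g$ be the average of $g_{ij}$ over pairs. As $\log(1+\sqrt g)$ is concave, Eq. (4) implies

$$k\ge1+\frac{n-1}{\log n}\,\log\frac{2}{1+\sqrt{\bar g}}.\tag{7}$$

For $W_n$ we have $\bar g=0$, which gives the classical lower bound in Eq. (2). At $n=3$ this recovers the result of Ref. [1]. More generally, any fixed suppression of coincidences below the independent value $\bar g=1$ forces a common ancestor of $\Omega(n/\log n)$ parties.

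**Example 2: The order $n/\log n$ in Eq. (7) is attained.**

Let $n=2^\ell$, and label the parties by cyclic binary words $a=(a_t)_{t\in\mathbb Z_\ell}$. Choose $1\le r<\ell$ and put $w=2^r$. For each $t\in\mathbb Z_\ell$ and $u\in\{0,1\}^r$, take a fair bit $X_{t,u}$ as a source. Party $a$ clicks if

$$X_{t,(a_{t-r},\dots,a_{t-1})}=a_t\quad\text{for all }t.$$

The parties thus correspond to the cycles of length $\ell$ in the wrapped butterfly of Ref. [12]. Each clicks with probability $1/n$, and each source has $n/w$ children.

Consider two different words $a,a'$, and let $d=a\oplus a'$. If $d$ has a cyclic run of $r$ zeros, then some such run is followed by a one. The two parties then require opposite values of the same bit, so $g_{aa'}=0$. Otherwise they share no source, and $g_{aa'}=1$.

The expected waiting time for $r$ consecutive zeros in fair coin tosses is $2w-2$. By Markov's inequality, at most $n(2w-2)/\ell$ words have no such run, so $\bar g\le2w/\ell$. Given $\gamma>0$, we take $w$ to be the largest power of two not exceeding $\gamma\ell/2$. This yields $\bar g\le\gamma$ with $k\le4n/(\gamma\log n)$.

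Combining the example with Eq. (7), we have:

**Corollary 4.** *Fix $0<\gamma<1$, and let $n$ tend to infinity through powers of two. The least $k$ for which a classical model on $G_{n,k}$ has all $p_i=1/n$ and $\bar g\le\gamma$ is $\Theta(n/\log n)$.*

Such a model is within total variation distance $\gamma$ of $W_n$. Indeed, its number of clicks has mean $1$ and variance at most $\gamma$, and each single-click outcome has probability at most $1/n$.

## IV. GENERATING THE W-TYPE DISTRIBUTION EXACTLY

In Example 2, a party checks that its own cycle is present but cannot tell whether another one is present too. For an exact model, it must also check that its cycle is unique. As in Ref. [12], this can be done by starting a walk at every point of one layer and verifying that all the walks merge.

The difficulty lies in choosing that layer. A fixed layer would be read by everyone, and so would a random seed that selects the layer. We let the cycle itself select the layer from which its uniqueness is to be checked.

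**Coalescing walks**

Let $w=2^r$, $V=\mathbb F_2^r$ and $\ell=\lceil4w\ln w\rceil$. A **cell** is a pair $(t,u)\in\mathbb Z_\ell\times V$, and it holds an independent fair bit $X_{t,u}$. A **wiring** is a fixed sequence of vectors $b_t\in V$, one for each layer $t$. It defines random maps

$$f_t(u)=u+X_{t,u}b_t.$$

For $0\le j\le\ell$, put

$$R_{s,j}=f_{s+j-1}\circ\dots\circ f_s(V),\qquad R_{s,0}=V.$$

The **search from $s$** reads, for $j=0,\dots,\ell-1$ in turn, the bits in the cells $(s+j,u)$ with $u\in R_{s,j}$. Its **transcript** $\tau$ lists these cells and their bits, and $|\tau|$ is the number of cells listed. The search has transcript $\tau$ precisely when those $|\tau|$ bits take the listed values, which happens with probability $2^{-|\tau|}$. The search **succeeds** if $|R_{s,\ell}|=1$ and $|\tau|\le3\ell$.

**Lemma 5.** *For all sufficiently large $w$ there is a wiring such that*

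$$\frac1\ell\sum_s\Pr[\text{the search from }s\text{ fails}]\le\frac4w,\tag{8}$$

*and such that, for every cell,*

$$\frac1\ell\sum_s\Pr[\text{the search from }s\text{ reads the cell}]\le\frac9w.\tag{9}$$

The proof is in Appendix A. We fix such a wiring once and for all.

An **orbit** is a cyclic sequence $(u_t)_{t\in\mathbb Z_\ell}$ with $u_{t+1}=f_t(u_t)$ for all $t$. For any $s$, the orbits correspond to the fixed points of $f_{s+\ell-1}\circ\dots\circ f_s$. If the search from $s$ succeeds, this map is constant. There is then exactly one orbit, the search has read all its cells $(t,u_t)$, and the transcript determines it.

**The causal model**

Each cell is a source. Besides $X_{t,u}$, it carries an independent uniform label $Y_{t,u}\in\mathbb Z_{n\ell}$. When the orbit is unique, define

$$h=\sum_tY_{t,u_t}\in\mathbb Z_{n\ell}.$$

Given all the bits $X$, the value $h$ is uniform.

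Partition $\mathbb Z_{n\ell}$ into $\ell$ blocks $B_s$ of size $n$. For each $s$ and each successful transcript $\tau$ of the search from $s$, choose

$$\left\lfloor\frac{n\,2^{-|\tau|}}{\ell}\right\rfloor\tag{10}$$

disjoint subsets $I\subseteq B_s$, each of size $\ell\,2^{|\tau|}$. Every triple $(s,\tau,I)$ obtained in this way is an **ordinary party**. Its parents are the cells of $\tau$. It clicks if their bits agree with $\tau$ and $h\in I$. It can check this because the orbit lies among its parents. Its click probability is

$$2^{-|\tau|}\cdot\frac{\ell\,2^{|\tau|}}{n\ell}=\frac1n.$$

No two ordinary parties click together. If $(s,\tau,I)$ and $(s',\tau',I')$ both click, they have found the same unique orbit, and hence the same $h$. Since $h\in B_s\cap B_{s'}$, we have $s=s'$. The search from $s$ has only one transcript, so $\tau=\tau'$, and then $I=I'$.

The number of ordinary parties is therefore $n-n_0$ for some $n_0\ge0$, and the probability that none of them clicks is exactly $n_0/n$. We add $n_0$ **reserve parties**. They read every cell, together with one further source that selects one of them uniformly. The selected party clicks if no ordinary party does. The resulting distribution is exactly $W_n$.

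**Counting children**

The successful transcripts of one search are disjoint events of probability at least $2^{-3\ell}$, so there are at most $2^{3\ell}$ of them. Summing Eq. (10) over $s$ and $\tau$, and using Eq. (8), gives

$$n_0\le\frac{4n}{w}+\ell\,2^{3\ell}.$$

Summing Eq. (10) over only those transcripts that contain a given cell, and using Eq. (9), shows that at most $9n/w$ ordinary parties read that cell. Every source thus has at most

$$\frac{13n}{w}+\ell\,2^{3\ell}\tag{11}$$

children.

Take $w$ to be the largest power of two for which $6\ell\le\log n$. Then $w=\Theta(\log n/\log\log n)$, and the second term of Eq. (11) is at most $\sqrt n\log n$. This proves the upper bound in Eq. (2) for large $n$. The remaining values are covered by $k_{\rm C}(n)\le n$, after enlarging $C$.

## V. QUANTUM LATENT NODES

The proof of Proposition 3 conditions a party's sources on its own click. This step fails in quantum theory, because a post-measurement state need not be bounded by $\rho/p$. For $W_n$, however, the click of one party is announced by the silence of all the others. We can condition on that silence without measuring the party's own systems.

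**Proposition 6.** *Suppose that exactly one party clicks in every run of a quantum model on $G_{n,k}$, and that all $p_i>0$. Then*

$$(k-1)\sum_i\log(1/p_i)\ge n(n-1).\tag{12}$$

*Proof.* Restrict each $\mathcal H_{S,i}$ to the support of its reduced state, and compress the effects accordingly. The state $\rho_i$ of party $i$ is then a product of invertible states, one for each source $S\ni i$.

Let $\sigma_i$ be the state of these systems given that no other party clicks. This event has probability $p_i$ and implies that $i$ clicks, so

$$\sigma_i\le\rho_i/p_i,\qquad\operatorname{tr}(\sigma_iE_i)=1.$$

Let $\rho_{ij}$ and $\sigma_{ij}$ be the restrictions of these states to the systems that $i$ receives from sources containing $j$. Put $D_{ij}=D(\sigma_{ij}\|\rho_{ij})$. By Lemma 2, Eq. (5) holds again. It remains to show that $D_{ij}+D_{ji}\ge2$.

Write $\rho_i=\rho_{ij}\otimes\rho'$. Define the reduced effect $F_{ij}=\operatorname{tr}'[(1\otimes\rho')E_i]\ge0$, where the partial trace is over the second factor. Let $\Pi_{ij}$ be its support projector, and put $q_{ij}=\operatorname{tr}(\rho_{ij}\Pi_{ij})$.

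Let $\omega$ be the joint state that $i$ and $j$ receive from their common sources. Then

$$0=p_{ij}=\operatorname{tr}[\omega(F_{ij}\otimes F_{ji})].$$

Hence $\operatorname{tr}[\omega(\Pi_{ij}\otimes\Pi_{ji})]=0$, and so $q_{ij}+q_{ji}\le1$.

Next,

$$\operatorname{tr}\big[((1-\Pi_{ij})\otimes\rho')E_i\big]=\operatorname{tr}[(1-\Pi_{ij})F_{ij}]=0.$$

Because $\rho'$ is invertible, $E_i$ is supported in the range of $\Pi_{ij}\otimes1$. Thus $E_i\le\Pi_{ij}\otimes1$, which gives $\operatorname{tr}(\sigma_{ij}\Pi_{ij})=1$.

Data processing under the measurement $\{\Pi_{ij},1-\Pi_{ij}\}$ now yields $D_{ij}\ge\log(1/q_{ij})$. Since $q_{ij}q_{ji}\le1/4$, we obtain $D_{ij}+D_{ji}\ge2$. □

Setting $p_i=1/n$ completes the proof of Eq. (2).

## VI. NON-BROADCASTING INFLATIONS

**Sources with five children suffice**

We may assume $n\ge5$, since $k_{\rm NB}(n)\le n$. Consider any non-broadcasting inflation of $G_{n,5}$, with observed node set $O$. Its **injection graph** $\Gamma$ joins two observed nodes if they form an injectable pair [1]. Explicitly, their types must differ, and they must have the same copy of every source containing both types. The injectable sets are the cliques of $\Gamma$. We write $N[T]$ for a set $T$ together with all its neighbours.

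The absence of broadcasting restricts this graph:

$$|N[T]|\le n\quad\text{for every connected set }T\text{ with }|T|\le4.\tag{13}$$

To see this, suppose that $u,u'\in N[T]$ have the same type. The connected set $T\cup\{u,u'\}$ involves at most five types, so some source $S$ contains them all. Adjacent nodes of this set have the same copy of $S$, and therefore all its nodes do. This copy has at most one child of each type, so $u=u'$.

For $U\subseteq O$, define

$$Z_p(U)=\sum_{\substack{I\subseteq U\\ I\text{ independent in }\Gamma}}(-p)^{|I|}.$$

**Lemma 7.** *If a finite graph satisfies Eq. (13), then $Z_{1/n}(U)\ge0$ for every set of nodes $U$.*

The proof is in Appendix B. The lemma allows us to use Shearer's measure [13, 14]. We let the set of clicking nodes equal $I$ with probability $n^{-|I|}Z_{1/n}(O\setminus N[I])$ if $I$ is independent, and with probability zero otherwise. By Möbius inversion, this is equivalent to

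$$\Pr[\text{all nodes of }I\text{ click}]=\begin{cases}n^{-|I|}&\text{if }I\text{ is independent in }\Gamma,\\0&\text{otherwise.}\end{cases}\tag{14}$$

The case $I=\emptyset$ gives normalization.

The probabilities in Eq. (14) determine all marginals, so we can check the three requirements of Section II directly.

1. On a clique, the clicks are exclusive and each has probability $1/n$. This is the required marginal of $W_n$.
2. Sets with disjoint ancestries have no edge of $\Gamma$ between them, so Eq. (14) factorizes across them.
3. The marginal on $U$ depends only on the graph induced on $U$, which is determined by the ancestral subgraph of $U$.

Hence $k_{\rm NB}(n)\le5$. For every $n\ge18$, Eq. (2) shows that this non-broadcasting model on $G_{n,5}$ has no quantum counterpart.

**Sources with two children do not suffice**

For $k=1$ the parties would be independent. For $k=2$ and $n\ge3$ we use Shearer's tree argument [13].

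Take a complete rooted tree in which each internal vertex has $n-2$ children. Assign types so that every vertex and its neighbours have pairwise distinct types. Place a copy of the appropriate source on every edge, and give each vertex private copies of its remaining sources. This is a non-broadcasting inflation of $G_{n,2}$. Neighbouring vertices form injectable pairs, so they never click together.

For a vertex at height $j$, let $z_j$ be the probability of no click in its subtree, and $y_j$ the probability of no click strictly below it. Then $y_0=1$ and $z_0=1-1/n$. Exclusivity and ancestral independence give

$$y_{j+1}=z_j^{\,n-2},\qquad y_{j+1}-z_{j+1}=\tfrac1n\,y_j^{\,n-2}.$$

These recursions show that the probabilities depend only on $j$, and that every $y_j$ is positive. The numbers $x_j=1-z_j/y_j\in[0,1]$ satisfy $x_0=1/n$ and $x_{j+1}(1-x_j)^{n-2}=1/n$. They therefore increase to a solution of $x(1-x)^{n-2}=1/n$. But

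$$\max_{0\le x\le1}x(1-x)^{n-2}=\frac1{n-1}\Big(1+\frac1{n-2}\Big)^{-(n-2)}\le\frac1{2(n-1)}<\frac1n.$$

This contradiction completes the proof of Theorem 1.

## VII. CONCLUSIONS

A single fair click among $n$ detectors can be explained classically with no cause that reaches more than a vanishing fraction of them. That fraction cannot fall below about $1/\log n$, and quantum sources can improve on classical ones by at most a factor of order $\log\log n$.

The W-type distribution also shows how much can be lost by restricting the inflation technique to non-broadcasting inflations. All of them together certify a source of at most five parties, while quantum theory requires one of $n^{1-o(1)}$ parties.

We have not determined whether the factor $\log\log n$ in Eq. (2) is necessary. In our construction it is the cost of certifying that the orbit is unique, and Corollary 4 shows that it disappears when a fixed coincidence rate is allowed. It parallels the gap between the zero-error and bounded-error algorithms of Ref. [12]. We also leave open the exact value of $k_{\rm NB}(n)$ for large $n$, and whether Eq. (4) holds for arbitrary noisy quantum models.

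## Appendix A: Existence of a Good Wiring

We prove Lemma 5 by choosing the $b_t\in V$ independently and uniformly. Unless marked otherwise, probabilities and expectations are over both $b$ and $X$. Each process below uses every layer at most once, so each step has fresh randomness.

*Failure probability.* Fix $s$ and put $m_j=|R_{s,j}|$. The search reads $L=\sum_{j<\ell}m_j$ cells. Two distinct points $u,v$ merge under $f_t$ exactly when $b_t=u+v$ and $X_{t,u}\ne X_{t,v}$, which has probability $1/(2w)$. No three points merge in one step. Hence

$$\mathbb E[m_{j+1}\mid\text{first }j\text{ steps}]=m_j\Big(1-\frac{m_j-1}{4w}\Big).\tag{A1}$$

The conditional expectation of $m_{j+1}-1$ is therefore $(m_j-1)(1-\frac{m_j}{4w})$, which is at most $(m_j-1)(1-\frac1{2w})$. It follows that

$$\Pr[m_\ell>1]\le we^{-\ell/(2w)}\le1/w.$$

Equation (A1) also shows that $m_j\exp\big(\sum_{i<j}\frac{m_i-1}{4w}\big)$ is a supermartingale. Since $m_0=w$ and $m_\ell\ge1$, we get $\mathbb E\,e^{(L-\ell)/(4w)}\le w$. Thus

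$$\Pr[L>3\ell]\le we^{-\ell/(2w)}\le1/w.$$

The left side of Eq. (8) therefore has mean at most $2/w$ over wirings. By Markov's inequality, Eq. (8) holds for at least half of them.

*Reading probability.* Fix $t$, and now put $m_j=|R_{t-j,j}|$ and $M=\sum_{j<\ell}m_j$. For a fixed wiring, translating the positions of all the bits by a common vector translates every set $R_{s,j}$ by that vector. All cells of layer $t$ are thus equally likely to be read, and the left side of Eq. (9) equals $\mathbb E_X[M]/(w\ell)$.

The number $m_j$ counts the nonempty fibres of $f_{t-1}\circ\dots\circ f_{t-j}$. Passing from $j$ to $j+1$ replaces a fibre $K$, of size $c$, by its preimage under $f_{t-j-1}$. Let

$$a=|\{u\in K:u+b_{t-j-1}\notin K\}|,$$

whose conditional mean is $c(1-c/w)$. Given $b_{t-j-1}$, the new size $c'$ is distributed as $c-a+\mathrm{Bin}(2a,1/2)$. It is symmetric about $c$, lies in $[0,2c]$, and has variance $a/2$. For $|z|\le1$ we have $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$. Hence, given the first $j$ steps,

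$$\mathbb E\sqrt{c'}\le\sqrt c-\frac1{16}\Big(\frac1{\sqrt c}-\frac{\sqrt c}{w}\Big).$$

Let $\Phi_j=\sum\sqrt c$, summed over the nonempty fibres. Their sizes add up to $w$, so Chebyshev's sum inequality gives $w\sum c^{-1/2}\ge m_j\Phi_j$. Therefore

$$\mathbb E[\Phi_{j+1}\mid\text{first }j\text{ steps}]\le\Phi_j\Big(1-\frac{m_j-1}{16w}\Big).\tag{A2}$$

Since $\Phi_0=w$ and $\Phi_\ell\ge\sqrt w$, the same supermartingale argument gives $\mathbb E\,e^{(M-\ell)/(16w)}\le\sqrt w$. Applying Jensen's inequality in $X$ and then Markov's inequality in $b$, we find

$$\Pr_b\big[\mathbb E_XM>9\ell\big]\le\sqrt w\,e^{-\ell/(2w)}\le w^{-3/2}.$$

By a union bound over $t$, Eq. (9) fails for at most a fraction $\ell w^{-3/2}$ of the wirings. For large $w$ this is less than $1/2$, so some wiring satisfies both Eq. (8) and Eq. (9). □

## Appendix B: Positivity of Shearer's Measure on Injection Graphs

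We prove Lemma 7. By continuity it suffices to show that $Z=Z_p$ is positive for $0<p<1/n$. For such $p$, Eq. (13) gives $p|N[T]|<1$ for all connected $T$ with $|T|\le4$.

For a set $U$ and any node $v$ of the graph with $N[v]\cap U\ne\emptyset$, define

$$m(U,v)=p\max_{u\in N[v]\cap U}\big|N[\{v,u\}]\cap U\big|<1.$$

We show by induction on $|U|$ that $Z(U)>0$ and that, for all such $v$,

$$Z(U)\ge\big(1-m(U,v)\big)\,Z(U\setminus N[v]).\tag{B1}$$

The base case is $Z(\emptyset)=1$. For nonempty $U$, positivity follows from Eq. (B1) with any $v\in U$, so only that inequality needs proof.

For $u\in U'\subseteq U$ we have $Z(U')=Z(U'\setminus\{u\})-pZ(U'\setminus N[u])$. The last term involves a proper subset of $U$, so the induction hypothesis shows that $Z$ is decreasing on subsets of $U$. Deleting the nodes of a set $J\subseteq U'$ one at a time then gives

$$Z(U')\ge Z(U'\setminus J)-p\sum_{u\in J}Z\big((U'\setminus J)\setminus N[u]\big).\tag{B2}$$

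Fix $v$ and write $m=m(U,v)$. Put

$$J=N[v]\cap U,\qquad d=p|J|>0,\qquad U_*=U\setminus J.$$

For each $u\in J$, put

$$J_u=N[u]\cap U_*,\qquad d_u=p|J_u|,\qquad U_u=U_*\setminus J_u.$$

By definition, $d+d_u\le m$. We claim that

$$Z(U_u)\ge(d+d_u)\,Z(U_u\setminus N[x])\quad\text{for every }x\in J_u.\tag{B3}$$

If $N[x]$ misses $U_u$, this holds because $d+d_u<1$. Otherwise, take any $y\in N[x]\cap U_u$. The set $\{v,u,x,y\}$ is connected, and $J$, $J_u$ and $N[\{x,y\}]\cap U_u$ are disjoint subsets of its neighbourhood. Hence $d+d_u+m(U_u,x)<1$, and Eq. (B3) follows from the induction hypothesis for $U_u$ and $x$.

Applying Eq. (B2) to $J_u\subseteq U_*$ and using Eq. (B3), we obtain

$$Z(U_*)\ge Z(U_u)\Big(1-\frac{d_u}{d+d_u}\Big)\ge\frac dm\,Z(U_u).$$

Applying Eq. (B2) once more, to $J\subseteq U$, gives

$$Z(U)\ge Z(U_*)-p\sum_{u\in J}Z(U_u)\ge(1-m)\,Z(U_*),$$

which is Eq. (B1). □
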